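\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\A}{\mathbf{A}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Ha}{\mathbf{H}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nul}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{definition}[1][Definition]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\begin{document}

\title{Column-Row-wise Coded Exposure\\ Costs at Most One Camera}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

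\begin{abstract}
Column-row-wise coded exposure drives the $N_xN_y$ shutters of a video sensor with only $N_x+N_y$ control lines. We ask how many additional cameras this saving can cost, in the worst case over signal models, and show that the answer is one. If some $K$ pixel-wise cameras distinguish all videos in a given union of subspaces, then so do $K+1$ column-row-wise cameras with generic duty cycles. No incoherence is assumed, and the sensor size and number of frames are arbitrary. The extra camera is sometimes necessary when $K=1$, and for every $K$ when the cameras share their control signals. The proof finds a Kakeya set among the leading monomials of an invisible video. For Fourier-sparse video it gives uniqueness within one camera of the limit for any linear measurement. If the lines may switch only between frames, the cost becomes logarithmic: $K+O(\log(KN_xN_y))$ random binary cameras suffice for any fixed subspace, and a logarithmic term cannot be avoided.
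\end{abstract}

\begin{IEEEkeywords}
Coded exposure, high frame rate video, identifiability, union of subspaces, Kakeya sets, polynomial method.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{C}{oded} exposure lets slow cameras record fast events. Each pixel adds up a selection of $T$ consecutive frames and is read out once, and the frames are later separated with the help of a signal model. Pixel-wise coded exposure lets the selection vary freely across the sensor, which takes one control signal for each of the $P=N_xN_y$ pixels. Pournaghi and Wu \cite{PW} proposed a far cheaper circuit, column-row-wise coded exposure, in which a shutter follows the exclusive OR of one row line and one column line. They analyzed it for Fourier-sparse video, and in their multi-camera simulations it was practically indistinguishable from pixel-wise exposure.

A sensor is wired once, whereas the model used to decode its output may be replaced many times. This raises a question that no single model can settle: \emph{over all video models, how many additional cameras can the column-row wiring cost?} There is reason to expect a large number. A column-row-wise camera takes $P$ measurements with only $T(N_x+N_y)$ adjustable values, its signed exposure pattern has rank one in every frame, and a model may be aligned with this structure.

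In this paper we prove that the cost is at most one camera. The comparison is with the best pixel-wise code for the model, and it holds for every finite or countable union of subspaces. It therefore covers sparsity in any basis, dictionary or analysis operator. The result uses the circuit of \cite{PW} with lines that may switch during a frame. We also treat the random binary code of \cite{PW}, whose lines switch only between frames. On a fixed subspace its cost is an additive logarithm, and no binary column-row-wise code avoids such a term.

Earlier theory mostly assumes that the pixels are coded independently. Eftekhari {\em et al.} \cite{EYRW} proved the restricted isometry property (RIP) for block diagonal matrices with independent or identical blocks, with bounds that depend on the coherence of the basis. Srinivasa {\em et al.} \cite{SDR} obtained subspace embeddings from independent Gaussian blocks, and Jalali and Yuan \cite{JY} analyzed random masks for videos described by a compression code. Duarte {\em et al.} \cite{DWBSB} found exact identifiability conditions for independent blocks and common/innovation models. For a general subspace, the pixel-wise condition follows from Rado's theorem \cite{Rado}. For the column-row-wise code, Pournaghi and Wu state an RIP of order $S$ in the Fourier basis from $O(S\log^2S\log^2(TP))$ measurements. Their argument, in the arXiv version, works on the event that a $T\times N_x$ matrix with entries $\pm T^{-1/2}$ has norm at most $2$. This event is empty when $N_x>4T$, and we do not use that result.

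Algebraic identifiability theorems, such as those of Rong {\em et al.} \cite{RWX} and Gesmundo {\em et al.} \cite{GGU}, allow structured measurements but choose each one independently. Our question is closer to polynomial identity testing, because a minor of a pixel-wise matrix restricted to a subspace is a symbolic determinant with rank-one coefficients. Gurjar and Thierauf \cite{GT} designed substitutions that keep such determinants nonzero, and Andrews and Forbes \cite{AF} studied the substitution of low-rank matrices into polynomials. Here the substitution is dictated by the wiring, and it can turn a nonzero determinant into zero. To bound the loss we use weights that are powers of a few parameters, as in the rank extractors of Gabizon and Raz \cite{GR}, together with Dvir's lower bound for Kakeya sets \cite{Dvir} in the form given by Ball {\em et al.} \cite{BBD}. The new step is the reduction from the rank of the measurement matrix to a Kakeya problem.

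All results below concern whether noiseless measurements determine the video. We make no claim about noise amplification or about the success of $\ell_1$ minimization at these camera counts.

Section~\ref{sec:model} defines the codes and the models. Section~\ref{sec:one} presents the one-camera bound, and Section~\ref{sec:binary} treats binary codes. Section~\ref{sec:system} draws consequences for system design, and Section~\ref{sec:conclude} concludes. The longer proofs are in the appendices.

\section{Coded Exposures and Video Models}
\label{sec:model}

A video is an array $\f=(f_t(p))$, where $1\le t\le T$ and $p=(u,v)$ is the pixel in row $u\le N_x$ and column $v\le N_y$. We regard $\f$ as a vector in $\C^N$ with $N=TP$. A code for $K\ge1$ cameras consists of weights $b_{k,t}(p)\in[-1,1]$, and camera $k$ records
\begin{equation}
y_k(p)=\sum_{t=1}^T b_{k,t}(p)f_t(p).
\label{eq:meas}
\end{equation}
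We write $\A$ for the $KP\times N$ matrix of this map. The weights are signed, as in the appendix of \cite{PW}: the shutter is open for the fraction $(1-b)/2$ of a frame, and the unmodulated part is subtracted.

In a \emph{pixel-wise} code the weights are unrestricted. In a \emph{column-row-wise} code they have the form
\begin{equation}
b_{k,t}(u,v)=r_{k,t}(u)\,c_{k,t}(v)
\label{eq:cr}
\end{equation}
with control values $r_{k,t}(u),c_{k,t}(v)\in[-1,1]$. The phrase ``almost every code'' refers to Lebesgue measure on these values. A code is \emph{binary} if all its values are $\pm1$, in which case (\ref{eq:cr}) is the exclusive OR written with signs.

The same gates realize all intermediate values. Hold row line $u$ high for the first fraction $(1-r(u))/2$ of the frame. The falling edges cut the frame into at most $N_x+1$ intervals. Hold column line $v$ high for the fraction $(1-c(v))/2$ of each interval. The gate at $(u,v)$ is then open for exactly the fraction $(1-r(u)c(v))/2$ of the frame.

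\begin{definition}
A \emph{model} is a finite or countable union $\bigcup_iW_i$ of linear subspaces of $\C^N$. A code \emph{identifies} the model if $\A$ is injective on it, or equivalently on every sum $W_i+W_j$.
\end{definition}

The videos that are $S$-sparse in a given dictionary form a model. So do those with $\|\Theta\f\|_0\le S$ for a given operator $\Theta$, including the space-time difference operator of \cite{PW}. Real subspaces are covered by complexification, since $\A$ is real.

For a subspace $W$ and a set $E$ of pixels, let
\[
W_E=\{\f\in W: f_t(p)=0 \text{ for all } t \text{ and all } p\notin E\}.
\]
Only $K|E|$ measurements can be nonzero on $W_E$. Hence, if any $K$-camera code identifies $W$, then
\begin{equation}
\dim W_E\le K|E|\quad\text{for every }E.
\label{eq:necessary}
\end{equation}
By Rado's theorem \cite{Rado} this condition is also sufficient for pixel-wise codes. The next section shows that it is nearly sufficient for column-row-wise codes.

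\section{Identifiability with One Extra Camera}
\label{sec:one}

We use $L$ for the number of column-row-wise cameras and keep $K$ for the pixel-wise system. Call a column-row-wise code \emph{shared} if
\[
b_{k,t}(u,v)=\beta_{k,t}\,r_t(u)c_t(v).
\]
All cameras then use the same row and column signals and differ only by a frame-wise factor. Our construction is the shared \emph{power code}
\begin{equation}
b_{k,t}(u,v)=\beta_{k,t}\,(z_uz'_v)^t,\qquad \beta_{k,t}=(t/T)^{k-1},
\label{eq:power}
\end{equation}
with one parameter $z_u\in[-1,1]$ per row and one parameter $z'_v\in[-1,1]$ per column.

View pixel $(u,v)$ as an edge that joins row $u$ to column $v$ in a complete bipartite graph. Let $\rho(E)$ be the size of a largest forest contained in $E$.

\begin{theorem}
\label{th:criterion}
Let $L\ge1$, and let $W$ be a subspace such that
\begin{equation}
\dim W_E\le (L-1)|E|+\rho(E)\quad\text{for every }E.
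\label{eq:criterion}
\end{equation}
Then the $L$-camera power code identifies $W$ for all parameters outside the zero set of a nonzero polynomial. Almost every $L$-camera column-row-wise code also identifies $W$.
\end{theorem}

The proof is in Appendix~\ref{app:kakeya}, and its idea is as follows. If every power code fails, there is an invisible video in $W$ whose entries are polynomials in the parameters. At each pixel of its support, the leading exponents of these polynomials include $L+1$ points on a line whose direction is determined by that pixel. Lines in these directions cannot overlap much. So there are many distinct leading exponents, and they force $W_E$ to be large.

Condition (\ref{eq:necessary}) implies (\ref{eq:criterion}) with $L=K+1$. Applying Theorem~\ref{th:criterion} to each of the countably many sums $W_i+W_j$ gives our main result.

\begin{theorem}
\label{th:main}
If some pixel-wise code with $K$ cameras identifies a model, then almost every column-row-wise code with $K+1$ cameras identifies it. So does almost every power code with $K+1$ cameras.
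\end{theorem}

The pixel-wise code here may use its $KTP$ weights with full knowledge of the model. The power code has $N_x+N_y$ parameters in total, and they can be drawn without knowing the model. The theorem becomes false if the extra camera is removed.

\begin{theorem}
\label{th:sharp}
Let $N_x,N_y\ge2$, $K\ge1$ and $T=K+1$. Let $W$ consist of all videos whose first frame depends only on the column and whose second frame depends only on the row. Some pixel-wise code with $K$ cameras identifies $W$, but no shared code with $K$ cameras does. In particular, for $K=1$ no single column-row-wise camera identifies $W$.
\end{theorem}

This is proved in Appendix~\ref{app:lower}. The subspace has dimension $(K-1)P+N_x+N_y$. For $L=K$ and $E$ the whole sensor, this exceeds the right side of (\ref{eq:criterion}) by exactly one.

\section{Binary Coded Exposures}
\label{sec:binary}

In the code of \cite{PW}, all control values are independent uniform signs. Genericity says nothing about this finite set of codes, and a different argument is needed.

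\begin{theorem}
\label{th:binary}
Suppose that some pixel-wise code with $K$ cameras identifies a subspace $W$. Let $\A$ be the matrix of the random binary column-row-wise code with $L\ge K$ cameras. Then
\begin{equation}
\E\dim(W\cap\ker\A)\le 7K^3P\,(7/8)^{L-K}.
\label{eq:binary}
\end{equation}
In particular, the code identifies $W$ with probability at least $1-\varepsilon$ provided that $L\ge K+8\ln(7K^3P/\varepsilon)$.
\end{theorem}

The coefficient of $K$ is one, the logarithm is additive, and neither $T$ nor any coherence parameter appears. The proof, in Appendix~\ref{app:binary}, tracks how the unresolved dimensions are spread over the pixels as cameras are added. Unlike Theorem~\ref{th:main}, the statement is for one subspace. For a model with $J$ subspaces, a union bound adds $16\ln J$ cameras.

Careful design cannot remove the logarithm, as the following result from Appendix~\ref{app:lower} shows.

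\begin{theorem}
\label{th:binlower}
Let $L\ge1$, $T=2^L$ and $N_x,N_y\ge 3L4^L$. There is a subspace that one binary pixel-wise camera identifies, but that no binary column-row-wise code with $L$ cameras identifies.
\end{theorem}

On a square sensor we may take $L=(\frac14-o(1))\log_2P$. Thus, in the worst case over subspaces and numbers of frames, replacing one pixel-wise camera takes $\Theta(\log P)$ column-row-wise cameras if the lines switch only between frames. It takes exactly two if they may switch within a frame.

\section{System Consequences}
\label{sec:system}

We first return to the model analyzed in \cite{PW}. Call an orthonormal basis of $\C^N$ \emph{flat} if each basis vector has energy $1/P$ at every pixel. The Fourier basis of length $N$ and the three-dimensional Fourier basis are both flat.

\begin{corollary}
\label{cor:fourier}
Almost every $L$-camera column-row-wise code, and almost every $L$-camera power code, identifies the videos that are $S$-sparse in a given flat basis, provided that
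\[
2S<(L-1)N_xN_y+N_x+N_y .
\]
\end{corollary}

\begin{IEEEproof}
Let $W$ be spanned by at most $2S$ basis vectors. The total energy on $E$ of an orthonormal basis of $W$ does not depend on the basis, so $\dim W_E\le 2S|E|/P$. By symmetry, a uniformly random spanning tree of the complete bipartite graph contains each edge with probability $(N_x+N_y-1)/P$. Its intersection with $E$ is a forest, so $\rho(E)\ge(N_x+N_y-1)|E|/P$. These two bounds give (\ref{eq:criterion}).
\end{IEEEproof}

For comparison, no matrix with $LP<N$ rows is injective on the $S$-sparse vectors when $2S>LP$. The wiring and the block diagonal structure together therefore cost less than one camera's worth of measurements.

Second, the comparison extends to curved models, such as low-rank videos or the range of a generator with piecewise polynomial activations. These are semialgebraic sets, and we use their standard dimension theory \cite{BCR}. A code identifies \emph{almost all} of an $m$-dimensional semialgebraic set $\mathcal{M}\subset\R^N$ if the members that share their measurements with another member form a set of dimension less than $m$.

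\begin{corollary}
\label{cor:curved}
If some $K$-camera pixel-wise code identifies almost all of $\mathcal{M}$, then so does almost every column-row-wise code with $K+2$ cameras.
\end{corollary}

\begin{IEEEproof}
Partition $\mathcal{M}$ into finitely many connected semialgebraic analytic manifolds. On each piece of dimension $m$, the pixel-wise code is injective on some tangent space. Otherwise the constant rank theorem would give fibers of positive dimension throughout an open subset of the piece. By Theorem~\ref{th:criterion}, almost every $(K+1)$-camera matrix $\A$ is injective on each of these tangent spaces.

Let $\mathcal{B}$ consist of the lower-dimensional pieces and the points at which $\A$ is not an immersion. By analyticity $\dim\mathcal{B}<m$. The fibers of $\A$ in $\mathcal{M}\setminus\mathcal{B}$ are finite, so $\{\f\in\mathcal{M}:\A\f\in\A\mathcal{B}\}$ also has dimension less than $m$. Every other $\f$ shares its measurements with finitely many members of $\mathcal{M}$.

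As in \cite{RWX,GGU}, one more generic measurement removes this ambiguity. Indeed, a fixed nonzero video is visible to almost every column-row-wise camera. Fubini's theorem, with $m$-dimensional Hausdorff measure on $\mathcal{M}$, shows that almost every choice of the last camera leaves a null set of ambiguous videos. This set is semialgebraic, so its dimension is less than $m$.
\end{IEEEproof}

Third, control lines can be traded for cameras. In a \emph{$d$-fold wiring}, each pixel takes the exclusive OR of $d$ lines, and different pixels use different sets of lines. A weight is the product of the $d$ control values, and shared codes are defined as before. A sensor needs only $n$ lines, where $\binom nd\ge P$.

\begin{theorem}
\label{th:dfold}
If some $K$-camera pixel-wise code identifies a model, then for every $d$-fold wiring almost every code with $K+d-1$ cameras identifies it, and so does some shared code. For all $K\ge1$ and $d\ge2$, there are a wiring and a model for which shared codes need this many cameras.
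\end{theorem}

The two parts are proved in Appendices~\ref{app:kakeya} and~\ref{app:lower}. For example, a sensor with $10^6$ pixels can use $2000$ lines and one extra camera, or $300$ lines and two. Theorem~\ref{th:binary} needs even less wiring. Its proof applies whenever the pixels use distinct nonempty sets of lines, so $\lceil\log_2(P+1)\rceil$ lines suffice there.

We end with two remarks on implementation. The conclusion of Theorem~\ref{th:main} for almost every column-row-wise code also holds for the raw exposures $(1-b)/2$, so no further camera is needed to subtract the unmodulated part. The reason is that an $m\times m$ minor for the raw exposures has, as its part of degree $2m$ in the control values, $(-1/2)^m$ times the signed minor.

Also, one explicit code serves many models. Take the parameters in (\ref{eq:power}) to be $e^{-\sqrt{q}}$ for distinct primes $q$. These numbers are algebraically independent by the Lindemann--Weierstrass theorem \cite{Baker}. Theorem~\ref{th:main} then holds for this code and every model whose subspaces have bases with algebraic entries.

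\section{Conclusions}
\label{sec:conclude}

For unique recovery from a union of subspaces, one extra camera makes up for replacing $N_xN_y$ control signals by $N_x+N_y$. With binary lines, the cost for a fixed subspace is an additive logarithm. The extra camera is necessary for $K=1$ and for shared codes. We have not determined whether it is ever necessary for $K\ge2$ independently driven cameras. It also remains open whether a comparison of this generality holds for noise amplification.

\appendices

\section{Proof of the One-Camera Bound}
\label{app:kakeya}

We work with a $d$-fold wiring on $n$ lines. Let $\av_p\in\{0,1\}^n$ be the indicator of the lines of pixel $p$. In multi-index notation, the power code is
\[
b_{k,t}(p)=\beta_{k,t}\,\z^{t\av_p},\qquad \z=(z_1,\dots,z_n).
\]
For the column-row wiring this is (\ref{eq:power}). Denote its matrix by $\A(\z)$. The $L\times T$ matrix $\beta=(\beta_{k,t})$ is a Vandermonde matrix with distinct nodes, so every nonzero vector in its kernel has at least $L+1$ nonzero entries.

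For a nonempty pixel set $E$, let $h_E(j)$ be the dimension of the space of functions $p\mapsto F(\av_p)$ on $E$, where $F$ ranges over real homogeneous polynomials of degree $j$. Our tool is Dvir's bound \cite{Dvir} for a prescribed set of directions, which is the case $r=1$ of \cite[Theorem~3.1]{BBD}. We include its short proof.

\begin{lemma}
\label{lem:dvir}
Suppose that, for every $p\in E$, the finite set $\mathcal{X}\subset\R^n$ contains $L+1$ distinct points of a line with direction $\av_p$. Then $|\mathcal{X}|\ge\sum_{j=0}^Lh_E(j)$.
\end{lemma}

\begin{IEEEproof}
For each $j$, choose a space $V_j$ of homogeneous polynomials of degree $j$, with $\dim V_j=h_E(j)$, in which only zero vanishes at all $\av_p$, $p\in E$. If the bound fails, some nonzero $F\in V_0\oplus\dots\oplus V_L$ vanishes on $\mathcal{X}$. Let $F_j\in V_j$ be its nonzero component of highest degree. On a given line $s\mapsto\mathbf{x}+s\av_p$, the polynomial $F$ has degree at most $L$ and has $L+1$ zeros, so it vanishes identically. Its coefficient of $s^j$ is $F_j(\av_p)$. Hence $F_j(\av_p)=0$ for all $p\in E$, a contradiction.
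\end{IEEEproof}

The next lemma produces such a set from a failure of the code. Let $\U$ be an $N\times m$ matrix whose columns form a basis of $W$.

\begin{lemma}
\label{lem:reduction}
If $\A(\z)\U$ has rank less than $m$ over the field $\C(\z)$ of rational functions, then some nonempty $E$ satisfies
\[
\dim W_E\ge\sum_{j=0}^Lh_E(j).
\]
\end{lemma}

\begin{IEEEproof}
Take a nonzero kernel vector of $\A(\z)\U$, clear its denominators, and multiply it by $\U$. This gives a nonzero array $\f$ of polynomials $f_t(p)\in\C[\z]$ such that
\begin{equation}
\sum_{t=1}^T\beta_{k,t}\,\z^{t\av_p}f_t(p)=0\quad\text{for all }k\text{ and }p.
\label{eq:kernel}
\end{equation}
Let $E$ be the set of pixels at which some $f_t(p)$ is a nonzero polynomial. In the expansion $\f=\sum_\nu\f^{(\nu)}\z^\nu$, every coefficient $\f^{(\nu)}$ lies in $W_E$.

Order the exponents lexicographically. Let $\nu_t(p)$ be the leading exponent of $f_t(p)$ when this polynomial is nonzero, and let $\mathcal{X}$ be the set of all these exponents. Consider the matrix with columns $\f^{(\nu)}$. Its column rank is at most $\dim W_E$. Its rows are the coefficient lists of the polynomials $f_t(p)$, and polynomials with distinct leading exponents are linearly independent. Therefore
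\begin{equation}
\dim W_E\ge|\mathcal{X}|.
\label{eq:count}
\end{equation}

Fix $p\in E$. Let $\ell$ be the largest of the exponents $\nu_t(p)+t\av_p$, and let $\kappa_t$ be the coefficient of $\z^\ell$ in $\z^{t\av_p}f_t(p)$. Then $\kappa_t\ne0$ exactly when $f_t(p)\ne0$ and
\[
\nu_t(p)=\ell-t\av_p .
\]
The vector $\kappa$ is nonzero, and (\ref{eq:kernel}) gives $\beta\kappa=0$. So $\kappa_t\neq0$ for at least $L+1$ values of $t$, and $\mathcal{X}$ contains $L+1$ distinct points of a line with direction $\av_p$. Lemma~\ref{lem:dvir} and (\ref{eq:count}) finish the proof.
\end{IEEEproof}

It remains to evaluate $h_E$. Clearly $h_E(0)=1$. For $j\ge d$, take a monomial of degree $j$ whose variables are exactly the $d$ lines of pixel $p$. It equals $1$ at $\av_p$ and $0$ at every other $\av_q$. Hence
\begin{equation}
h_E(j)=|E|\quad\text{for }j\ge d.
\label{eq:hilbert}
\end{equation}
For the column-row wiring, $h_E(1)$ is the rank of the incidence matrix of the bipartite graph $E$. Negating the coordinates of the column lines turns it into an oriented incidence matrix, whose rank is $\rho(E)$. Thus
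\[
\sum_{j=0}^Lh_E(j)=1+\rho(E)+(L-1)|E|.
\]
Under (\ref{eq:criterion}), Lemma~\ref{lem:reduction} shows that some $m\times m$ minor of $\A(\z)\U$ is a nonzero polynomial in $\z$. A power code is a column-row-wise code, so the same minor is also a nonzero polynomial in the general control values of (\ref{eq:cr}). The real zeros of a nonzero polynomial form a null set. This proves Theorem~\ref{th:criterion}.

For a $d$-fold wiring and $L=K+d-1$, equation (\ref{eq:hilbert}) gives $\sum_{j\le L}h_E(j)\ge1+K|E|$. By (\ref{eq:necessary}), the same argument applies to every sum $W_i+W_j$. This proves the first part of Theorem~\ref{th:dfold}.

\section{Proof of the Bound for Random Binary Codes}
\label{app:binary}

We use only two properties of the code. Different cameras are independent. Within one camera, the weight vectors $\bb_p=(b_t(p))_{t\le T}$ are uniform on $\{\pm1\}^T$ and pairwise independent. The latter holds because products of independent signs over distinct nonempty sets are pairwise independent.

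For a subspace $Z\subset\C^N$, write its orthogonal projector $\Pi$ in $T\times T$ blocks $\Pi_{pq}$ indexed by pixels. The \emph{leverage} of pixel $p$ is
\[
\mu_p(Z)=\tr\Pi_{pp}=\sum_q\|\Pi_{pq}\|_F^2 .
\]
The leverages sum to $\dim Z$ and are monotone under inclusion of subspaces.

For $w\in\R^P$, let $\D_w$ multiply the time series of pixel $p$ by $e^{w_p}$. Let $\mathcal{O}(Z)$ be the closure of $\{\D_wZ:w\in\R^P\}$ in the compact space of subspaces of dimension $\dim Z$. Define
\[
\phi(Y)=\sum_pe^{\mu_p(Y)/2},\qquad
\Phi(Z)=\min_{Y\in\mathcal{O}(Z)}\phi(Y).
\]
Since $e^x\ge1+x$, we have
\begin{equation}
\dim Z\le2\,(\Phi(Z)-P).
\label{eq:dimphi}
\end{equation}
Balancing leverages by rescaling is a classical device \cite{Barthe,Forster}, and part (b) below is an instance of it.

\begin{lemma}
\label{lem:scaling}
(a) If $Y$ attains $\Phi(Z)$, then its projector satisfies $\Pi_{pq}=0$ whenever $\mu_p(Y)\ne\mu_q(Y)$.

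(b) If some $K$-camera pixel-wise code identifies $W$, then $\Phi(W)\le Pe^{K/2}$.
\end{lemma}

\begin{IEEEproof}
(a) Put $\mathbf{G}=\diag(w_p\I_T)$. The projector onto $\D_{sw}Y$ has derivative $\mathbf{G}\Pi+\Pi\mathbf{G}-2\Pi\mathbf{G}\Pi$ at $s=0$. Hence $\mu_p$ has derivative $2\sum_q(w_p-w_q)\|\Pi_{pq}\|_F^2$. For the choice $w_p=e^{\mu_p(Y)/2}$, the derivative of $\phi$ is
\[
\frac12\sum_{p,q}(w_p-w_q)^2\|\Pi_{pq}\|_F^2 .
\]
It vanishes because $\D_{sw}Y\in\mathcal{O}(Z)$ for all real $s$. This proves (a).

(b) Let $\U$ be an $N\times m$ basis matrix of $W$. The pixel-wise matrix times $\U$ has a nonzero $m\times m$ minor. Each row of this minor is a combination of the rows of $\U$ at a single pixel. Expanding by multilinearity gives a nonsingular $m\times m$ submatrix $\U_0$ of $\U$ that has $k_p\le K$ rows at each pixel $p$. By the Cauchy--Binet formula,
\[
F(w)=\frac12\ln\det(\U^*\D_w^2\U)-\sum_pk_pw_p\ge\ln|\det\U_0| .
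\]
A smooth function on $\R^P$ that is bounded below has points with arbitrarily small gradient. Since $\partial F/\partial w_p=\mu_p(\D_wW)-k_p$, we get $\Phi(W)\le\sum_pe^{k_p/2}$.
\end{IEEEproof}

We next estimate the effect of one camera.

\begin{lemma}
\label{lem:step}
Let $Z$ be a fixed subspace, and let $\Nul$ be the kernel of one random camera. For every $j\ge0$,
\begin{equation}
\E\,\Phi(Z\cap\Nul)\le e^{-1/2}\,\frac{j+4}{j+2}\left(\Phi(Z)+Pe^{j/2}\right).
\label{eq:stepa}
\end{equation}
Moreover,
\begin{equation}
\E\,\Phi(Z\cap\Nul)-P\le\frac78\,(\Phi(Z)-P).
\label{eq:stepb}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix a minimizer $Y=\lim_i\D_{w^{(i)}}Z$ for $\Phi(Z)$. Every $\D_w$ preserves $\Nul$, so a subsequence of $\D_{w^{(i)}}(Z\cap\Nul)$ converges to a subspace of $Y\cap\Nul$. Monotonicity of the leverages gives
\begin{equation}
\Phi(Z\cap\Nul)\le\phi(Y\cap\Nul).
\label{eq:limit}
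\end{equation}

Let $\Pi$ be the projector onto $Y$. Put $\mathbf{C}=\diag(\bb_q\bb_q^{\mathsf T})$ and $\Ha=\Pi\mathbf{C}\Pi$, and let $\mathbf{R}$ be the projector onto the range of $\Ha$. Since $\mathbf{C}\succeq0$ has kernel $\Nul$, the projector onto $Y\cap\Nul$ is $\Pi-\mathbf{R}$. Fix a pixel $p$, write $\mu=\mu_p(Y)$, and set
\[
\Delta=\tr\mathbf{R}_{pp},\qquad \xi=\tr\Ha_{pp},\qquad \eta=\tr(\Ha^2)_{pp}.
\]
Then $\mu_p(Y\cap\Nul)=\mu-\Delta$. Since $\Ha=\mathbf{R}\Ha$, the Cauchy--Schwarz inequality gives $\xi\le\sqrt{\Delta\eta}$.

We now bound the moments of $\xi$ and $\eta$. We have $\xi=\sum_q\bb_q^{\mathsf T}\M_q\bb_q$, where $\M_q=\Pi_{qp}\Pi_{pq}$ satisfies $0\preceq\M_q\preceq\I$ and $\sum_q\tr\M_q=\mu$. The $q$th term has mean $\tr\M_q$ and variance at most $2\|\M_q\|_F^2\le2\tr\M_q$. By pairwise independence,
\begin{equation}
\E\xi=\mu,\qquad \E\xi^2\le\mu(\mu+2).
\label{eq:xi}
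\end{equation}
Pairwise independence also shows that $\E[\mathbf{C}\Pi\mathbf{C}]$ has the same off-diagonal blocks as $\Pi$. With $\mu_q=\mu_q(Y)$, its $q$th diagonal block is
\[
\mu_q\I+\Pi_{qq}+\Pi_{qq}^{\mathsf T}-2\diag(\Pi_{qq})\preceq\Pi_{qq}+(\mu_q+1)\I .
\]
As $\Ha^2=\Pi(\mathbf{C}\Pi\mathbf{C})\Pi$, it follows that
\begin{equation}
\E\eta\le\mu+\sum_q(\mu_q+1)\|\Pi_{pq}\|_F^2=\mu(\mu+2),
\label{eq:eta}
\end{equation}
where the equality uses Lemma~\ref{lem:scaling}(a).

For $s>0$ we have $1\le|1-s\xi|+s\sqrt{\eta}\sqrt{\Delta}$. Another application of Cauchy--Schwarz gives
\[
\frac1{1+\Delta}\le(1-s\xi)^2+s^2\eta .
\]
Taking $s=1/(2\mu+4)$ and using (\ref{eq:xi}) and (\ref{eq:eta}), we obtain
\begin{equation}
\E\frac1{1+\Delta}\le\frac{\mu+4}{2(\mu+2)} .
\label{eq:key}
\end{equation}

To prove (\ref{eq:stepa}), combine (\ref{eq:key}) with $e^{(\Delta-1)/2}\ge(1+\Delta)/2$. This gives
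\[
\E e^{(\mu-\Delta)/2}\le e^{-1/2}\,\frac{\mu+4}{\mu+2}\,e^{\mu/2}.
\]
The right side increases with $\mu$, while the fraction in it decreases. Treating $\mu\le j$ and $\mu\ge j$ separately, we bound it by $e^{-1/2}\frac{j+4}{j+2}(e^{\mu/2}+e^{j/2})$. Summing over $p$ and using (\ref{eq:limit}) proves (\ref{eq:stepa}).

To prove (\ref{eq:stepb}), note that
\[
e^{-\Delta/2}\le\frac1{1+\Delta/2}\le\frac12+\frac1{2(1+\Delta)} .
\]
Also $\mu/(\mu+2)\ge\frac12\min(1,\mu/2)\ge\frac12(1-e^{-\mu/2})$. By (\ref{eq:key}),
\[
\E e^{-\Delta/2}\le1-\frac{\mu}{4(\mu+2)}\le1-\frac{1-e^{-\mu/2}}8 .
\]
Hence $\E e^{(\mu-\Delta)/2}-1\le\frac78(e^{\mu/2}-1)$, and we again sum over $p$.
\end{IEEEproof}

We can now prove Theorem~\ref{th:binary}. Let $Z_k$ be the subspace of $W$ that is invisible to the first $k$ cameras. For $0\le j\le K$, put
\[
\alpha_j=e^{-j/2}\,\E\,\Phi(Z_{K-j})/P .
\]
Lemma~\ref{lem:scaling}(b) gives $\alpha_K\le1$. Conditioning on the earlier cameras and applying (\ref{eq:stepa}), we get
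\[
(j+2)(j+3)\,\alpha_{j-1}\le(j+3)(j+4)\,(\alpha_j+1)
\]
for $1\le j\le K$. These inequalities telescope to
\[
12\alpha_0\le(K+1)(K+3)(K+4)\le40K^3 .
\]
Thus $\E\,\Phi(Z_K)\le\frac{10}3K^3P$. Applying (\ref{eq:stepb}) to each of the remaining $L-K$ cameras, and then (\ref{eq:dimphi}), gives (\ref{eq:binary}). The probability bound follows from Markov's inequality and $7/8\le e^{-1/8}$.

\section{Proofs of the Lower Bounds}
\label{app:lower}

We prove Theorem~\ref{th:sharp} together with the second part of Theorem~\ref{th:dfold}. Index the pixels by $p=(p_1,\dots,p_d)$ with $1\le p_i\le n_i$, where $n_i\ge d\ge2$. Use one line for each value of each coordinate, so that $d=2$ is the column-row wiring. Let $T=K+d-1$. Let $W$ consist of the videos in which frame $i$ does not depend on $p_i$, for $1\le i\le d$. The other $K-1$ frames are unrestricted.

A pixel-wise code reads the unrestricted frames with $K-1$ cameras. At pixel $p$, its last camera reads the frame $i\in\{1,\dots,d\}$ with $i\equiv p_1+\dots+p_d\pmod d$. As $p_i$ varies with the other coordinates fixed, frame $i$ is read at least once. So $K$ cameras identify $W$.

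Now take a shared code with $K+d-2=T-1$ cameras,
\[
b_{k,t}(p)=\beta_{k,t}\prod_{i=1}^ds_{t,i}(p_i),
\]
and suppose first that no control value $s_{t,i}(p_i)$ is zero. Choose $\kappa\ne0$ with $\beta\kappa=0$, and set
\[
f_t(p)=\kappa_t\prod_{i=1}^d\frac{s_{i,i}(p_i)}{s_{t,i}(p_i)} .
\]
For $t\le d$, the factor with $i=t$ equals one. So $\f$ is a nonzero member of $W$. Its measurements are $y_k(p)=(\beta\kappa)_k\prod_is_{i,i}(p_i)=0$. Failure of injectivity on $W$ is a closed condition, so it persists when some control values vanish. A code with fewer cameras can be padded with zero rows of $\beta$. Finally, every code with one camera is shared. This proves both statements.

For Theorem~\ref{th:binlower}, choose a random subspace. Independently at each pixel, pick two distinct frames $t,t'$ and a sign $\sigma$ uniformly. Let $W$ consist of the videos whose time series at every pixel is a multiple of that pixel's vector $\mathbf{e}_t+\sigma\mathbf{e}_{t'}$. One binary pixel-wise camera with $b_t=1$ and $b_{t'}=\sigma$ identifies $W$.

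Fix a binary column-row-wise code with $L$ cameras. At a given pixel, the $T$ vectors $(b_{k,t})_{k\le L}$ fall into at most $2^{L-1}=T/2$ classes up to sign. By Cauchy--Schwarz, at least $T^2/(T/2)-T=T$ ordered pairs of distinct frames lie in a common class. For each such pair, one of the two signs makes $\mathbf{e}_t+\sigma\mathbf{e}_{t'}$ invisible. So the pixel carries an invisible member of $W$ with probability at least $1/(2T)$, and the code identifies $W$ with probability at most $e^{-P/(2T)}$.

There are at most $2^{LT(N_x+N_y)}$ codes, and
\[
\frac{P}{N_x+N_y}\ge\frac{\min(N_x,N_y)}2\ge\frac32LT^2>(2\ln2)LT^2 .
\]
Hence $2^{LT(N_x+N_y)}e^{-P/(2T)}<1$, and some choice of $W$ is identified by none of them. This proves Theorem~\ref{th:binlower}.

\end{document}
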